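# Tight Error Bounds Separating Hyperbolic and Euclidean Ordinal Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordinal embedding learns a point for each of $N$ entities from comparisons of the form "$i$ is closer to $j$ than to $k$." Hyperbolic ordinal embedding (HOE) can satisfy all comparisons of a tree in two dimensions. How much this gains over Euclidean ordinal embedding (EOE) has remained unclear, because the known obstructions to EOE on trees disappear in dimension $O(\log N)$. In this paper, we determine the gain. The best $D$-dimensional Euclidean embedding of a worst-case tree violates a $\Theta(1/D)$ fraction of the comparisons, for every $D$ up to a constant fraction of $N$. The lower bound holds for uniformly distributed comparisons, and it raises the dimension known to be necessary for exact embedding from $\Omega(\log N)$ to the optimal $\Omega(N)$. The upper bound holds for every distribution, and it comes from a conversion of arbitrary hyperbolic embeddings into Euclidean ones. We then separate the two methods statistically. From $S$ noisy comparisons of a tree, HOE attains excess risk $\tilde O(N/S)$. EOE can be forced to incur $\Omega(\sqrt{N/S})$, even when an oracle chooses its dimension and radius. Both rates are tight up to logarithmic factors.

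## 1. Introduction

Ordinal embedding (Shepard, 1962; Kruskal, 1964) places entities in a metric space using only information about which dissimilarities are larger than which. The classical choice of space is Euclidean. For hierarchical data, hyperbolic space has become a common alternative (Nickel & Kiela, 2017; Suzuki et al., 2019; Tabaghi & Dokmanić, 2020). The usual justification is volume: balls in a tree and in hyperbolic space can grow exponentially with their radius, while Euclidean balls grow polynomially.

Suzuki et al. (2021) proved the first generalization bound for hyperbolic ordinal embedding (HOE) and compared it with the bound of Jain et al. (2016) for Euclidean ordinal embedding (EOE). They described the choice between the two as a bias–variance trade-off, and they left the role of the dimension open. Upper bounds on the variance cannot settle this choice. We also need the bias of EOE, that is, the fraction of a tree's comparisons that the best embedding in $\mathbb R^D$ violates. Volume arguments give little information about it, since $\mathbb R^D$ already has room for $N$ nearly equidistant points when $D=O(\log N)$.

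In this paper, we show that the worst-case bias is $\Theta(1/D)$. Both halves of this statement differ from what volume suggests. The bias does not grow with the size of the tree: dimension $600$ suffices for 99% of the comparisons of every tree, under every distribution. Yet the bias does not vanish in logarithmic dimension, and it persists until $D$ is of order $N$. Since the cost of estimation grows linearly in $D$, it follows that EOE needs about $N/\varepsilon^2$ comparisons to learn a tree to error $\varepsilon$, whereas HOE needs about $N/\varepsilon$.

The main difficulty is the lower bound. An ordinal embedding need not preserve any distance, even approximately. Each entity may see the others through its own monotone distortion, and some comparisons may be violated arbitrarily. We construct a tree whose comparisons force a common scale and a common distortion on a constant fraction of the entities. We then bound the rank of their Gramian matrix.

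### 1.1. Our Contributions

- We prove that the worst-case error of EOE on trees is $\Theta(1/D)$ (Theorem 2). For trees with integer edge lengths and diameter $H$, the dimension needed for error $\varepsilon$ is $\min\{N,H^2,1/\varepsilon\}$, up to a factor $O(\log(1/\varepsilon))$ (Corollary 3).
- We give a simple tree that needs $(N-8)/5$ Euclidean dimensions for exact embedding (Proposition 4).
- We show that, on any data, $O(1/\varepsilon)$ additional Euclidean dimensions reproduce a hyperbolic embedding on all but an $\varepsilon$ fraction of the comparisons (Theorem 5).
- We prove that the excess risks of HOE and of optimally tuned EOE on trees are $\tilde\Theta(N/S)$ and $\tilde\Theta(\sqrt{N/S})$, respectively (Theorem 6).

### 1.2. Related Work

Sarkar (2011) embedded trees in the hyperbolic plane with arbitrarily low distortion, and Sala et al. (2018) studied the precision this requires. The closest earlier lower bounds for Euclidean ordinal embedding of trees use packing around a vertex (Suzuki et al., 2019; Tabaghi et al., 2020). They are logarithmic in the maximum degree and concern exact embedding. Alon et al. (2008) studied ordinal embedding of ultrametrics and unweighted trees under a different measure, the largest ratio between two inverted distances.

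For general metrics, linear dimension is known to be necessary (Bilu & Linial, 2005; Chatziafratis & Indyk, 2024). Arvanitakis et al. (2026a) showed that accuracy can fall to chance level when the dimension is too small by a constant factor. These results do not cover trees, and Theorem 2(a) shows that trees admit no such collapse. Bläsius et al. (2026) compared Euclidean and hyperbolic dimension for intersection graphs of balls. Empirically, Bansal & Benton (2021) found that Euclidean embeddings of WordNet catch up with hyperbolic ones at about 50 dimensions.

On the statistical side, Suzuki et al. (2023) obtained bounds polynomial in the radius, as well as fast rates. Alon et al. (2024) showed that triplet comparisons in $\mathbb R^D$ have VC dimension $\Theta(N\min\{D,N\})$, and Arvanitakis et al. (2026b) treated comparisons with a margin. Our estimation bounds use the sign-pattern counting of Alon et al. (2024) and standard arguments for bounded noise (Massart & Nédélec, 2006). The new ingredient in our separation is the bias bound. Rawal & Vishwanath (2026) proved a separation for a different task, hierarchical prediction from Euclidean representations of bounded radius with Lipschitz control. Our separation holds against all dimensions and radii at once.

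## 2. Preliminaries

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants. Dimensions are positive integers, and $N\ge3$. The notations $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

### 2.1. Ordinal Embedding

A *tree metric* $\xi$ is the path distance of a tree with vertex set $[N]$ and positive edge lengths. The set of triplets is
$$\mathcal T=\{(i,j,k)\in[N]^3: j<k,\ i\notin\{j,k\}\}.$$
The true label of $\omega=(i,j,k)$ is $y^*(\omega)=\operatorname{sign}(\xi(i,j)-\xi(i,k))$. We call $\omega$ *tied* if $y^*(\omega)=0$, and we never count a tied triplet as an error.

A small generic perturbation of the edge lengths makes the distances of all pairs distinct and keeps the label of every untied triplet. Our lower bounds therefore also hold for trees without ties, as assumed by Suzuki et al. (2021).

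### 2.2. Hyperbolic Space

We use the hyperboloid
$$\mathbb L^D=\{(z^0,z^+)\in\mathbb R_{>0}\times\mathbb R^D:(z^0)^2-\|z^+\|^2=1\}.$$
Its origin is $(1,0)$, and its distance is given by $\cosh d(z,w)=z^0w^0-\langle z^+,w^+\rangle$.

### 2.3. HOE and EOE

Following Suzuki et al. (2021), the hypothesis functions of $z\in(\mathbb L^D)^N$ and $x\in(\mathbb R^D)^N$ at $\omega=(i,j,k)$ are
$$h(\omega;z)=\cosh d(z_i,z_j)-\cosh d(z_i,z_k),\qquad h(\omega;x)=\|x_i-x_j\|^2-\|x_i-x_k\|^2 .$$
An embedding *violates* an untied triplet $\omega$ if $y^*(\omega)h(\omega;\cdot)\le0$. For a distribution $\mu$ on $\mathcal T$, we write $\operatorname{err}_\mu(\cdot)$ for the probability of the violated triplets.

**Fact 1** (Sarkar, 2011; Suzuki et al., 2021). *For every tree metric there is $z^*\in(\mathbb L^2)^N$ with $y^*(\omega)h(\omega;z^*)\ge1$ for all untied $\omega$.*

More precisely, for trees with distinct distances, Suzuki et al. (2021) derive from Sarkar's construction an embedding with $d(z_i,z_j)-d(z_{i'},z_{j'})>1$ whenever $\xi(i,j)>\xi(i',j')$. Taking $i'=j'$ shows that distinct entities are at distance greater than $1$, where $\cosh$ has slope greater than $1$. Ties are removed by perturbation.

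## 3. Approximation and Finite Sample Bounds for EOE and HOE

### 3.1. Assumptions on Data Generation

For the statistical results, the data are $S$ independent pairs $(\omega_s,y_s)$. Each triplet is drawn from a distribution $\mu$ on the untied triplets. Its label is $y^*(\omega_s)$ with probability $\frac12+\alpha$ and $-y^*(\omega_s)$ otherwise, where $0<\alpha\le\frac12$.

The loss $\ell$ is either the ramp loss $\ell(v)=\min\{1,\max\{0,1+v\}\}$ or the zero-one loss $\ell(v)=\mathbf 1[v\ge0]$. The ramp loss with uniform $\mu$ is the setting in which Suzuki et al. (2021) compare HOE with EOE. We define the empirical risk and the excess risk of an embedding $z$ of either kind by
$$\hat{\mathcal R}(z)=\frac1S\sum_{s=1}^S\ell(-y_sh(\omega_s;z)),\qquad \mathcal E(z)=\mathbb E\,\ell(-yh(\omega;z))-\Big(\frac12-\alpha\Big).$$
Here $\frac12-\alpha$ is the smallest risk of any predictor, so $\mathcal E$ includes both approximation error and estimation error.

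### 3.2. Restriction on Representation Domain

For $0<R<\infty$, an *HOE$(D,R)$ minimizer* is a minimizer of $\hat{\mathcal R}$ over the embeddings in $\mathbb L^D$ whose points all lie within distance $R$ of the origin. An *EOE$(D,R)$ minimizer* is defined in the same way in $\mathbb R^D$. The results of Section 3.3 place no restriction on the radius.

### 3.3. Main Result: Approximation Error

**Theorem 2.** *Let $c_0=2^{-36}$.*

*(a) For every tree metric, every $\mu$ and every $D$, some $x\in(\mathbb R^D)^N$ satisfies*
$$\operatorname{err}_\mu(x)\le 6/D .$$
*If the edge lengths are integers and the diameter is at most $H$, some $x\in(\mathbb R^D)^N$ satisfies $\operatorname{err}_\mu(x)\le4e^{-D/(32H^2)}$. Error zero is always attainable for $D=N-1$.*

*(b) Suppose $c_0\min\{N,H^2\}\ge1$. There is a tree on $N$ vertices, with integer edge lengths and diameter at most $H$, such that for uniform $\mu$, every $D\le c_0\min\{N,H^2\}$ and every $x\in(\mathbb R^D)^N$,*
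$$\operatorname{err}_\mu(x)\ge c_0/D .$$

Let $D^*(N,H,\varepsilon)$ be the least dimension in which error at most $\varepsilon$ is attainable for every $\mu$ and every $N$-vertex tree with integer edge lengths and diameter at most $H$. The two parts of Theorem 2 give the following.

**Corollary 3.** *For $H\ge2$ and $0<\varepsilon<1$,*
$$c_0\min\{N,\,H^2,\,1/\varepsilon\}\ \le\ D^*(N,H,\varepsilon)\ \le\ \big\lceil\min\{N-1,\ 32H^2\ln(4/\varepsilon),\ 6/\varepsilon\}\big\rceil .$$

For exact embedding, a simpler tree gives a much better constant.

**Proposition 4.** *For $N\ge5$, there is a tree on $N$ vertices, namely a weighted star with one subdivided edge, such that every embedding in $\mathbb R^D$ that violates no triplet has $D\ge(N-8)/5$.*

The bound $6/D$ comes from a statement that is not specific to trees.

**Theorem 5.** *Let $z\in(\mathbb L^D)^N$ have all its points within distance $R$ of the origin. For every $\mu$ and every integer $K\ge1$, there is $x\in(\mathbb R^{D+2K-1})^N$ with $\|x_i\|^2=\frac K2\cosh^2R$ for all $i$ and*
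$$\mu\{\omega:h(\omega;x)\ne h(\omega;z)\}\le2/K .$$

Thus, if an additional error $\varepsilon$ is tolerated, hyperbolic space saves at most $O(1/\varepsilon)$ dimensions on any data. By Theorem 2(b), trees attain this maximal saving. The squared radius in Theorem 5 is of order $Ke^{2R}$. This gives a concrete meaning to the formal substitution of $e^{2R}$ for $R^2$ that relates the bounds of Jain et al. (2016) and Suzuki et al. (2021).

### 3.4. Comparison between EOE and HOE

**Theorem 6.** *The following hold for either loss and every $\delta\in(0,1)$.*

*(a) For every tree, every $\mu$ and every sufficiently large $R$, with probability at least $1-\delta$ all HOE$(2,R)$ minimizers satisfy*
$$\mathcal E(\hat z)\le C\,\frac{N\ln(NS)+\ln(1/\delta)}{\alpha S}.$$

*(b) Let $\alpha\le\frac14$ and $N/\alpha^2\le S\le cN^3/\alpha^2$. There are a tree on $N$ vertices and a distribution $\mu$ such that*
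$$\mathbb E\Big[\inf_{D,R}\ \inf_{\hat x\text{ an EOE}(D,R)\text{ minimizer}}\mathcal E(\hat x)\Big]\ge c\sqrt{\frac NS}.$$

*(c) For every tree, every $\mu$, every $D$ and every sufficiently large $R$, with probability at least $1-\delta$ all EOE$(D,R)$ minimizers satisfy*
$$\mathcal E(\hat x)\le\frac{36\alpha}D+C\,\frac{ND\ln(NS)+\ln(1/\delta)}{\alpha S}.$$

*(d) Let $\alpha\le\frac14$, $N\ge5$ and $S\ge N/\alpha^2$. Every learning algorithm has expected excess risk at least $cN/(\alpha S)$ for some tree and some $\mu$.*

In (b), the infima are inside the expectation. The dimension, the radius and the minimizer may all be chosen with knowledge of both the sample and the true tree.

**Remark.** If $\alpha^2S\ge N\ln(NS)$, then (c) with $D=\lceil\alpha\sqrt{S/(N\ln(NS))}\rceil$ and constant $\delta$ gives $O(\sqrt{N\ln(NS)/S})$. Hence (b) is tight up to a logarithmic factor. By (d), so is (a). For a constant noise level and $C/N\le\varepsilon\le c$, the worst-case sample sizes are therefore $\tilde\Theta(N/\varepsilon)$ for HOE and $\tilde\Theta(N/\varepsilon^2)$ for EOE.

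**Remark.** Suzuki et al. (2021; 2023) consider how much data HOE needs to overtake EOE. Take the tree of Theorem 2(b) with $H=N$, perturbed to have no ties, and let $\mu$ be uniform. For $D\le c_0N$, every embedding in $\mathbb R^D$ has excess risk at least $2\alpha c_0/D$, by Lemma 8 below. By (a), $\tilde O(ND/\alpha^2)$ comparisons suffice for planar HOE to beat all of them with high probability.

### 3.5. Limitation

The lower bounds concern worst-case trees, and $c_0$ is far from optimized. Theorem 2(b) uses uniform triplets, but Theorem 6(b) adds a small non-uniform component. Theorem 6(b) is about empirical risk minimization, not about every procedure that outputs Euclidean vectors. Indeed, one can run HOE and then apply the random conversion behind Theorem 5. That conversion preserves most comparisons, but it need not preserve lists of nearest neighbors. We do not address the computational cost of minimizing the empirical risk.

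## 4. Proof Techniques

This section explains the obstacles, proves Theorem 5, and constructs the tree of Theorem 2(b). The remaining proofs are in the Supplementary Materials.

### 4.1. Difficulty in EOE and Our Solution

For the upper bound, the obstacle is the negative term of the Lorentz inner product, which no Euclidean Gramian matrix contains. We reproduce this term only between entities of different random colors.

For the lower bound, we use the principle that a matrix close to a positive diagonal matrix has high rank (see Alon, 2009). It needs numerical control of distances, whereas the data control only their order, and only for most triplets. We add auxiliary leaves to the tree that turn order into numerical control.

### 4.2. Conversion of the Lorentz Gramian Matrix

We separate time and space coordinates, as in the decomposed Lorentz Gramian matrices of Tabaghi & Dokmanić (2020) and Suzuki et al. (2021). Assigning simplex vertices to colors is familiar from vector coloring (Karger et al., 1998). Avdiukhin et al. (2024) used extra coordinates to equalize norms in ordinal embedding.

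*Proof of Theorem 5.* Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, and let $u_a=\sqrt K(e_a-\frac1K\mathbf 1)$. These vectors lie in a space of dimension $K-1$. They satisfy $\|u_a\|^2=K-1$ and $\langle u_a,u_b\rangle=-1$ for $a\ne b$.

Draw independent uniform colors $\kappa(i)\in[K]$ and set
$$x_i=\frac1{\sqrt2}\big(z_i^+,\ z_i^0u_{\kappa(i)},\ \beta_ie_{\kappa(i)}\big),\qquad \beta_i=\sqrt{K\cosh^2R-K(z_i^0)^2+1}.$$
This is well defined because $z_i^0\le\cosh R$, and it gives $2\|x_i\|^2=K\cosh^2R$. If $\kappa(i)\ne\kappa(j)$, then $2\langle x_i,x_j\rangle=\langle z_i^+,z_j^+\rangle-z_i^0z_j^0$, so
$$\|x_i-x_j\|^2=K\cosh^2R+\cosh d(z_i,z_j).$$
The two hypothesis functions thus agree at $(i,j,k)$ unless $\kappa(i)\in\{\kappa(j),\kappa(k)\}$, which has probability at most $2/K$. Average over $\mu$ and fix a coloring that is no worse than the average. ∎

### 4.3. A Tree Containing a Ruler

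Fix positive integers $L,m$ and put $n=Lm$. The tree $T(L,m)$ consists of a path $s_1,\dots,s_{L+1}$ with edges of length $2$, together with the following leaves.

| Class | Number of leaves | Attached to | Edge length |
|---|---|---|---|
| $A_t$, $t\in[L]$ | $m$ | $s_t$ | $2L+2t+3$ |
| $A'_t$, $t\in[L]$ | $m$ | $s_t$ | $2L+2t+1$ |
| $P_t$, $t\in[L]$ | $m$ | $s_{L+1}$ | $4t+1$ |
| $B$ | $n$ | $s_{L+1}$ | $4L+4$ |
| $U$ | $n$ | $s_{L+1}$ | $1$ |

It has $5n+L+1$ vertices, all within distance $4L+5$ of $s_{L+1}$. Let $A=\bigcup_tA_t$, and define the *level* of $i\in A_t$ to be $t(i)=t$. Put $\lambda(t)=4L+6+4t$. For distinct $i,j\in A$ and for $a\in A'_\theta$, $p\in P_\tau$, $b\in B$, $u\in U$, adding edge lengths gives
$$
\begin{aligned}
&\xi(i,j)=\lambda(\max\{t(i),t(j)\}),\qquad \xi(i,a)=\lambda(\max\{t(i),\theta\})-2,\\
&\xi(p,i)=\lambda(\tau),\qquad \xi(p,b)=\lambda(\tau)-1,\qquad \xi(p,a)=\lambda(\tau)-2,\\
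&\xi(u,i)=\lambda(0),\qquad \xi(u,b)=\lambda(0)-1,\qquad \xi(i,b)=\lambda(L)+3 .
\end{aligned}\tag{1}
$$

**Lemma 7.** *Let $L$ be a power of two, and suppose $m\ge16$, $L^2\ge2^{25}D$ and $n\ge2^{16}D$. Every embedding of $T(L,m)$ in $\mathbb R^D$ violates at least $2^{-21}n^3/D$ triplets.*

### 4.4. Proof Sketch of Theorem 2(b)

Suppose only $\eta n^3$ triplets are violated. The classes $U$ and $B$ and the triangle inequality force a constant fraction of $A$ onto one scale. The embedded distances from $P_1,\dots,P_L$ to a point of $B$ then serve as the marks of a ruler. Chains of at most three comparisons locate a pair from $A$ on this ruler, with an average error of $O(1+\eta L)$ marks.

The marks may be spaced very unevenly, but a maximal inequality controls their spacing around most levels, at all scales simultaneously. On these levels, the squared distances are close to a block-constant matrix. Centering each block removes that matrix. What remains is a Gramian matrix with large trace and small Frobenius norm, and its rank can be at most $D$ only if $\eta=\Omega(1/D)$.

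## 5. Conclusion

The worst-case price of embedding a tree's comparisons in $\mathbb R^D$ is an error of order $1/D$. This price does not grow with the size of the tree, and it persists up to linear dimension. Balancing it against estimation error shows that HOE needs fewer comparisons than optimally tuned EOE by a factor of about $1/\varepsilon$. The benefit of hyperbolic space is therefore governed by the accuracy required: it is bounded at any fixed accuracy, and it reaches a factor of order $N$ in dimension when every comparison must be correct.

## References

Alon, N. Perturbed identity matrices have high rank: proof and applications. *Combin. Probab. Comput.*, 2009.

Alon, N., Bădoiu, M., Demaine, E. D., Farach-Colton, M., Hajiaghayi, M., and Sidiropoulos, A. Ordinal embeddings of minimum relaxation: general properties, trees, and ultrametrics. *ACM Trans. Algorithms*, 2008.

Alon, N., Avdiukhin, D., Elboim, D., Fischer, O., and Yaroslavtsev, G. Optimal sample complexity of contrastive learning. *ICLR*, 2024.

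Arvanitakis, D., Chatziafratis, V., and Luo, Y. Provable accuracy collapse in embedding-based representations under dimensionality mismatch. *ICML*, 2026a.

Arvanitakis, D., Chatziafratis, V., Luo, Y., and Makarychev, K. Optimal VC dimension of contrastive learning with margin. arXiv:2609.38834, 2026b.

Avdiukhin, D., Chatziafratis, V., Fischer, O., and Yaroslavtsev, G. Embedding dimension of contrastive learning and $k$-nearest neighbors. *NeurIPS*, 2024.

Bansal, S. and Benton, A. Comparing Euclidean and hyperbolic embeddings on the WordNet nouns hypernymy graph. arXiv:2109.07488, 2021.

Bilu, Y. and Linial, N. Monotone maps, sphericity and bounded second eigenvalue. *J. Combin. Theory Ser. B*, 2005.

Bläsius, T., Großkreutz, L., and von der Heydt, J.-P. Hyperbolic sphericity. arXiv:2610.01336, 2026.

Chatziafratis, V. and Indyk, P. Dimension-accuracy tradeoffs in contrastive embeddings for triplets, terminals & top-$k$ nearest neighbors. *SOSA*, 2024.

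Fan, K. and Hoffman, A. J. Lower bounds for the rank and location of the eigenvalues of a matrix. *NBS Appl. Math. Ser.* 39, 1954.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

Jain, L., Jamieson, K., and Nowak, R. Finite sample prediction and recovery bounds for ordinal embedding. *NeurIPS*, 2016.

Johnson, W. B. and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 1984.

Karger, D., Motwani, R., and Sudan, M. Approximate graph coloring by semidefinite programming. *J. ACM*, 1998.

Kruskal, J. B. Nonmetric multidimensional scaling: a numerical method. *Psychometrika*, 1964.

Massart, P. and Nédélec, É. Risk bounds for statistical learning. *Ann. Statist.*, 2006.

Nickel, M. and Kiela, D. Poincaré embeddings for learning hierarchical representations. *NeurIPS*, 2017.

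Rawal, D. and Vishwanath, S. Minimax rates for hyperbolic hierarchical learning. arXiv:2601.20047, 2026.

Sala, F., De Sa, C., Gu, A., and Ré, C. Representation tradeoffs for hyperbolic embeddings. *ICML*, 2018.

Sarkar, R. Low distortion Delaunay embedding of trees in hyperbolic plane. *Graph Drawing*, 2011.

Shepard, R. N. The analysis of proximities: multidimensional scaling with an unknown distance function. *Psychometrika*, 1962.

Suzuki, A., Wang, J., Tian, F., Nitanda, A., and Yamanishi, K. Hyperbolic ordinal embedding. *ACML*, 2019.

Suzuki, A., Nitanda, A., Wang, J., Xu, L., Cavazza, M., and Yamanishi, K. Generalization error bound for hyperbolic ordinal embedding. *ICML*, 2021.

Suzuki, A., Nitanda, A., Suzuki, T., Wang, J., Tian, F., and Yamanishi, K. Tight and fast generalization error bound of graph embedding in metric space. *ICML*, 2023.

Tabaghi, P. and Dokmanić, I. Hyperbolic distance matrices. *KDD*, 2020.

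Tabaghi, P., Peng, J., Milenkovic, O., and Dokmanić, I. Geometry of similarity comparisons. arXiv:2006.09858, 2020.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

---

# Supplementary Materials

Throughout, $F(i,j)=\|x_i-x_j\|^2$ for the Euclidean embedding $x$ under consideration.

## A. Proof of Theorem 2(a)

The bound $6/D$ is trivial for $D<6$. For $D\ge6$, let $K=\lfloor(D-1)/2\rfloor\ge D/3$ and apply Theorem 5 to the embedding of Fact 1. The result has dimension $2K+1\le D$ and error at most $2/K\le6/D$.

For the other claims, root the tree and take one coordinate for each edge. Give vertex $i$ the square root of the edge's length in each coordinate on its path to the root, and zero elsewhere. The squared distances of these points of $\mathbb R^{N-1}$ equal $\xi$, so no triplet is violated.

Now multiply the points by a $D\times(N-1)$ matrix with independent $\mathcal N(0,1/D)$ entries, as in the lemma of Johnson & Lindenstrauss (1984). Then $F(i,j)/\xi(i,j)$ has the law of $\chi_D^2/D$. The standard bound
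$$\mathbb P\big(|\chi^2_D/D-1|\ge s\big)\le2e^{-Ds^2/8}\qquad(0<s<1)$$
with $s=1/(2H)$ shows that $|F(i,j)-\xi(i,j)|<\frac12$ except with probability $2e^{-D/(32H^2)}$. The two distances in an untied triplet differ by at least $1$, so the triplet is violated with at most twice this probability. Averaging over $\mu$ completes the proof. ∎

## B. Proof of Lemma 7 and Theorem 2(b)

*Proof of Lemma 7.* Let $\eta n^3$ be the number of violated triplets, and suppose for contradiction that $\eta<2^{-21}/D$. We write $(i;j\prec k)$ for an untied triplet with $\xi(i,j)<\xi(i,k)$. If it is not violated, then $F(i,j)<F(i,k)$. All comparisons written in this form below hold in the tree by (1).

**Step 1: a common scale.** Choose $u\in U$ and $v\in B$ uniformly and independently. Call an ordered pair $(i,j)$ of distinct elements of $A$ *regular* if none of
$$(i;u\prec j),\qquad(i;j\prec v),\qquad(u;v\prec i)$$
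is violated. A fixed triplet of the first or second form is used with probability $1/n$, by one pair. A fixed triplet of the third form is used with probability $1/n^2$, by at most $n$ pairs. We can therefore fix $u,v$ so that at most $\eta n^2$ pairs are irregular.

Put $\rho_i=\|x_i-x_u\|$. For a regular pair,
$$\rho_i<\|x_i-x_j\|<\|x_i-x_v\|\le\rho_i+\|x_u-x_v\|<2\rho_i.\tag{2}$$
Call $i\in A$ *typical* if at most $n/8$ pairs $(i,j)$ are irregular. At most $8\eta n\le n/8$ elements are not typical. Let $i_0$ minimize $\rho_i$ among the typical elements. Some pair $(i_0,j)$ is regular, so $\rho_{i_0}>0$ by (2). Rescale the embedding so that $\rho_{i_0}=1$.

Let $A^\circ$ consist of $i_0$ and all typical $j$ for which $(i_0,j)$ is regular. Then $|A^\circ|\ge3n/4$. By (2), all its points lie within distance $2$ of $x_{i_0}$, and $\rho_i\ge1$ on $A^\circ$. Hence, for $i,j\in A^\circ$,
$$F(i,j)\le16,\qquad\text{and}\qquad F(i,j)>1\ \text{ if $(i,j)$ is regular}.\tag{3}$$

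**Step 2: a common ruler.** Choose $b\in B$, and $p_\tau\in P_\tau$ and $a_\tau\in A'_\tau$ for each $\tau\in[L]$, all uniformly and independently. Define the marks $\gamma_\tau=F(p_\tau,b)$, and let
$$\Pi=\{(i,j)\in A^2:i\ne j,\ t(i)\le t(j)\}.$$
For $(i,j)\in\Pi$ with $t=t(j)$, and for $\tau\in[L]\setminus\{t,t+1\}$, we define the *chain* of $(i,j,\tau)$ as follows.

- If $\tau<t$, the chain is $(p_\tau;b\prec i)$, $(i;p_\tau\prec j)$. If neither is violated, then $\gamma_\tau<F(i,j)$.
- If $\tau\ge t+2$, put $\theta=\lfloor(t+\tau)/2\rfloor$, so that $t<\theta<\tau$. The chain is $(i;j\prec a_\theta)$, $(a_\theta;i\prec p_\tau)$, $(p_\tau;a_\theta\prec b)$. If none is violated, then $F(i,j)<\gamma_\tau$.

We bound the expected number of chains that contain a fixed triplet. Given $\theta$ and one of $t,\tau$, the other has at most two possible values. This gives the following counts.

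| Form of the triplet | Probability that its auxiliary leaves are chosen | Bound on the chains then containing it |
|---|---|---|
| $(p;b\prec i)$ | $1/(mn)$ | $n$ |
| $(i;p\prec j)$ | $1/m$ | $1$ |
| $(i;j\prec a)$ | $1/m$ | $2$ |
| $(a;i\prec p)$ | $1/m^2$ | $2m$ |
| $(p;a\prec b)$ | $1/(m^2n)$ | $2mn$ |

The five forms are disjoint, and the product in each row is at most $2/m$. Let $e(i,j)$ be the number of $\tau$ for which the chain of $(i,j,\tau)$ contains a violated triplet. We can fix the random choices so that
$$\sum_{(i,j)\in\Pi}e(i,j)\le\frac2m\,\eta n^3=2\eta n^2L.\tag{4}$$

Let $r(i,j)=|\{\tau\in[L]:\gamma_\tau<F(i,j)\}|$. Apart from at most $e(i,j)$ exceptions, this set contains every $\tau<t(j)$ and no $\tau\ge t(j)+2$. Thus
$$|r(i,j)-t(j)|\le e(i,j)+1.\tag{5}$$
Let $q_1\le\dots\le q_L$ be the numbers $\min\{\gamma_\tau,16\}$ in sorted order, and put $q_0=0$ and $q_{L+1}=16$. By (3), for $(i,j)\in\Pi$ with $i,j\in A^\circ$,
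$$q_{r(i,j)}\le F(i,j)\le q_{r(i,j)+1}.\tag{6}$$

**Step 3: from positions on the ruler to distances.** Call $t\in[L]$ *steep* if there are integers $0\le k\le t<k'\le L+1$ with
$$q_{k'}-q_k>128(k'-k)/L .$$
We use the covering argument of the Hardy–Littlewood maximal inequality. Take a minimal family of such intervals $\{k,\dots,k'-1\}$ that covers the steep levels. Among three intervals with a common point, one lies in the union of the other two. So no integer lies in three intervals of the family, and $\sum(q_{k'}-q_k)\le2(q_{L+1}-q_0)=32$. The number of steep levels is therefore at most $\sum(k'-k)\le L/4$.

Let $W$ consist of the elements of $A^\circ$ whose level is not steep. Then $|W|\ge n/2$.

Let $K$ be the least power of two with $K^2\ge2^{25}D$. Then $K$ divides $L$, so $K\le L\le n/16$. Also $K\le2^{14}D$, so $\eta K\le1/16$. Split $[L]$ into $K$ blocks of $L/K$ consecutive levels, and write $\bar t$ for the first level of the block containing $t$.

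Take $(i,j)\in\Pi\cap W^2$, and abbreviate $t=t(j)$, $r=r(i,j)$ and $e=e(i,j)$. Put $k=\min\{r,\bar t\}$ and $k'=\max\{r,t\}+1$, so that $k\le t<k'$. By (6), both $F(i,j)$ and $q_{\bar t}$ lie in $[q_k,q_{k'}]$. By (5),
$$k'-k\le|r-t|+(t-\bar t)+1\le e+2L/K .$$
Since $t$ is not steep and both numbers lie in $[0,16]$, we get $|F(i,j)-q_{\bar t}|\le\min\{16,128e/L\}+256/K$. Consequently,
$$(F(i,j)-q_{\bar t})^2\le2^{12}\,\frac{e(i,j)}L+\frac{2^{17}}{K^2}.\tag{7}$$

**Step 4: rank.** Let $\mathbf F=(F(i,j))_{i,j\in W}$. Let $\mathbf Q$ be the matrix indexed by $W$ whose $(i,j)$ entry is $q_{\bar t}$ with $t=\max\{t(i),t(j)\}$. Both are symmetric. The diagonal entries of $\mathbf F-\mathbf Q$ have absolute value at most $16$. For $i\ne j$, at least one of $(i,j)$ and $(j,i)$ lies in $\Pi$. So (4) and (7) give
$$\|\mathbf F-\mathbf Q\|_{\mathrm F}^2\le n^2\Big(\frac{2^8}n+\frac{2^{17}}{K^2}+2^{14}\eta\Big).\tag{8}$$

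The blocks of levels partition $W$ into at most $K$ nonempty sets $W_k$, each of size at most $n/K$. Let
$$\mathbf J=\mathbf I-\sum_k\frac{\mathbf 1_{W_k}\mathbf 1_{W_k}^\top}{|W_k|},\qquad \mathbf G=-\mathbf J\mathbf F\mathbf J .$$
The matrix $\mathbf J$ is an orthogonal projection with $\mathbf J\mathbf 1=0$. If $\mathbf X$ has columns $x_i$ for $i\in W$, then $\mathbf G=2\mathbf J\mathbf X^\top\mathbf X\mathbf J$. Hence $\mathbf G$ is positive semidefinite and has rank at most $D$. Since $\mathbf Q$ is constant on each $W_k\times W_{k'}$, we have $\mathbf J\mathbf Q\mathbf J=0$, and so $\|\mathbf G\|_{\mathrm F}\le\|\mathbf F-\mathbf Q\|_{\mathrm F}$.

The diagonal of $\mathbf F$ is zero, and $\sum_k|W_k|^2\ge n^2/(4K)$. Using (3) and the bound on irregular pairs,
$$\operatorname{Tr}\mathbf G=\sum_k\frac1{|W_k|}\sum_{i,j\in W_k}F(i,j)\ge\frac Kn\Big(\frac{n^2}{4K}-n-\eta n^2\Big)=\frac n4-K-\eta Kn\ge\frac n8 .$$
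The Cauchy–Schwarz inequality for the nonzero eigenvalues gives $(\operatorname{Tr}\mathbf G)^2\le D\|\mathbf G\|_{\mathrm F}^2$. Together with (8), this yields
$$2^{-6}\le\frac{2^8D}n+\frac{2^{17}D}{K^2}+2^{14}\eta D<2^{-8}+2^{-8}+2^{-7}=2^{-6},$$
a contradiction. ∎

*Proof of Theorem 2(b).* Let $L$ be the largest power of two not exceeding $\min\{\sqrt N,H\}/18$, and let $m=\lfloor N/(6L)\rfloor$. Then $m\ge16$ and $N/12\le n\le N/6$, so $T(L,m)$ has at most $N$ vertices. Attach leaves to $s_{L+1}$ by unit edges until there are exactly $N$. The diameter is at most $8L+10\le H$.

If $D\le c_0\min\{N,H^2\}$, then $L^2\ge\min\{N,H^2\}/36^2\ge2^{25}D$ and $n\ge2^{16}D$. Since $|\mathcal T|\le N^3/2$, Lemma 7 gives $\operatorname{err}_\mu(x)\ge2^{-20}/(12^3D)\ge c_0/D$. ∎

## C. Proof of Proposition 4

Let $n=N-3$. Join a center to leaves $i\in[n]$ by edges of length $2n+i$. Join the center to a vertex $u$, and $u$ to a vertex named $n+1$, by edges of length $2n$. Each $i\in[n]$ ranks $u,1,2,\dots,n+1$, with itself omitted, in strictly increasing order of distance. Also, $u$ is closer to $n+1$ than to $i$.

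Suppose $x$ violates no triplet, and put $\rho_i=\|x_i-x_u\|$. As in (2), we have $\rho_i^2<F(i,j)<4\rho_i^2$ for $i\in[n]$ and $j\in[n+1]\setminus\{i\}$. Define an $n\times n$ matrix by
$$M_{ik}=F(i,k+1)-F(i,k)=\|x_{k+1}\|^2-\|x_k\|^2-2\langle x_i,x_{k+1}-x_k\rangle .$$
Its rank is at most $D+1$, and $M_{ii}=F(i,i+1)>\rho_i^2$.

For $i\ge2$, the sum of row $i$ telescopes to $F(i,n+1)-F(i,1)<3M_{ii}$. The only negative entry of this row is $M_{i,i-1}=-F(i,i-1)>-M_{ii}$. Hence $\sum_k|M_{ik}|<5M_{ii}$. The same inequality holds for row $1$, whose entries are positive and sum to $F(1,n+1)<4M_{11}$.

We finish with the argument of Fan & Hoffman (1954). Divide each row by the sum of its absolute values. The resulting matrix has trace greater than $n/5$, and its eigenvalues have modulus at most $1$. It therefore has more than $n/5$ nonzero eigenvalues, counted with multiplicity. Thus $D+1\ge n/5$. ∎

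## D. Excess Risk and Proof of Theorem 6

**Lemma 8.** *Let $\Delta_z=\ell(-yh(\omega;z))-\mathbf 1[y\ne y^*(\omega)]$, so that $\mathbb E\Delta_z=\mathcal E(z)$. Fix $\omega$, and put $w=y^*(\omega)h(\omega;z)$ and $\varphi=\mathbb E[\Delta_z\mid\omega]$.*

*(i) We have $\varphi\ge0$, with $\varphi=0$ if $w\ge1$. If $w\le0$, then $\varphi\ge2\alpha$, with equality if $w\le-1$. In particular, $\mathcal E(z)\ge2\alpha\operatorname{err}_\mu(z)$.*

*(ii) For the ramp loss, $\varphi\ge\frac14$ if $|w|\le\frac12$.*

*(iii) $\mathbb E\Delta_z^2\le\mathcal E(z)/(2\alpha)$.*

*Proof.* Both losses equal $1$ on $[0,\infty)$. Hence $\varphi=(\frac12+\alpha)\ell(-w)$ for $w>0$, and $\varphi=2\alpha+(\frac12-\alpha)\ell(w)$ for $w\le0$. This gives (i) and (ii). If $w>0$, then $\Delta_z\in[0,1]$, so $\mathbb E[\Delta_z^2\mid\omega]\le\varphi\le\varphi/(2\alpha)$. If $w\le0$, then $\Delta_z^2\le1\le\varphi/(2\alpha)$. Averaging gives (iii). ∎

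**Lemma 9.** *Fix an embedding $z^\circ$ in $\mathbb L^D$ or $\mathbb R^D$. With probability at least $1-\delta$, every embedding $\hat z$ in the same space with $\hat{\mathcal R}(\hat z)\le\hat{\mathcal R}(z^\circ)$ satisfies*
$$\mathcal E(\hat z)\le3\mathcal E(z^\circ)+C\,\frac{ND\ln(NS)+\ln(1/\delta)}{\alpha S}.$$

*Proof.* By the theorem of Warren (1968), in the form given by Goldberg & Jerrum (1995), $M\ge p$ real polynomials of degree at most $2$ in $p$ variables have at most $(16eM/p)^p$ sign patterns in $\{-,0,+\}^M$. The weaker bound $(16eM)^p$ holds trivially when $M<p$ as well.

Apply this to the $M=(2S+1)|\mathcal T|$ polynomials $h(\omega;\cdot)-k/S$, for $k=-S,\dots,S$, in the $p\le N(D+1)$ coordinates of an embedding. Two embeddings with the same pattern have losses within $1/S$ of each other at every $(\omega,y)$. Let $\mathcal Z$ consist of $z^\circ$ and one embedding for each realized pattern. Put
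$$\Lambda=\ln(2|\mathcal Z|/\delta)=O(ND\ln(NS)+\ln(1/\delta)),\qquad \psi=\frac{2\Lambda}{\alpha S}.$$

Let $\hat\Delta_z$ be the sample mean of $\Delta_z$. By Bernstein's inequality, Lemma 8(iii) and a union bound, with probability at least $1-\delta$ every $z\in\mathcal Z$ satisfies
$$|\hat\Delta_z-\mathcal E(z)|\le\sqrt{\frac{\mathcal E(z)\Lambda}{\alpha S}}+\frac{4\Lambda}{3S}\le\frac{\mathcal E(z)}2+\psi .$$
Let $z'\in\mathcal Z$ have the same pattern as $\hat z$. Then $\hat\Delta_{z'}\le\hat\Delta_{z^\circ}+1/S$, and therefore
$$\mathcal E(\hat z)\le\mathcal E(z')+\frac1S\le2\hat\Delta_{z^\circ}+2\psi+\frac3S\le3\mathcal E(z^\circ)+4\psi+\frac3S .\qquad∎$$

**Lemma 10.** *Let $\alpha\le\frac14$, and suppose $\mu(\omega)=\pi:=1/(16\alpha^2S)$. With probability at least $1/60$, the sample contains strictly more wrong labels than correct labels for $\omega$.*

*Proof.* Each observation is $\omega$ with the correct label, $\omega$ with the wrong label, or another triplet. The probabilities are $\pi(\frac12+\alpha)$, $\pi(\frac12-\alpha)$ and $1-\pi$. Let $\mathbb P_\alpha$ be the law of this sequence of outcomes. Let $\mathbb P_0$ be the law with probabilities $\pi/2,\pi/2,1-\pi$, and let $E$ be the event in the statement.

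Since $\pi S\ge1$, the triplet appears with probability at least $1-1/e$. Under $\mathbb P_0$, given any positive number of appearances, a tie has probability at most $\frac12$. By symmetry, $\mathbb P_0(E)\ge(1-1/e)/4$. By the Cauchy–Schwarz inequality,
$$\mathbb P_0(E)^2\le\mathbb P_\alpha(E)\,\mathbb E_\alpha\Big(\frac{d\mathbb P_0}{d\mathbb P_\alpha}\Big)^2=\mathbb P_\alpha(E)\Big(1+\frac{4\pi\alpha^2}{1-4\alpha^2}\Big)^S\le e^{1/3}\,\mathbb P_\alpha(E).$$
Finally, $e^{-1/3}(1-1/e)^2/16>1/60$. ∎

*Proof of Theorem 6(a).* The embedding $z^*$ of Fact 1 has $\mathcal E(z^*)=0$. Take $R$ large enough to contain it, and apply Lemma 9 with $z^\circ=z^*$. ∎

*Proof of Theorem 6(b).* Put $\nu=\alpha\sqrt{S/N}\ge1$ and $q=\lfloor\nu\rfloor$. Then $q\ge\nu/2$ and $\alpha/q\ge\sqrt{N/S}$. Let $N_1=\lceil N/2\rceil$ and $r=\lfloor N/4\rfloor$. We have $1\le\nu\le\sqrt c\,N$, so for a small enough constant $c$,
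$$q\le c_0N_1,\qquad16q\le N_1-1,\qquad2q\le r,\qquad r\ge N/8 .$$

Take the tree of Theorem 2(b) on a set $V_1$ of $N_1$ vertices, with $H=N_1$. Attach the set $V_2$ of remaining vertices as leaves, and perturb the edge lengths to remove all ties. In $V_2$, choose distinct vertices $a_1,\dots,a_r$ and $b_1^\pm,\dots,b_q^\pm$.

Call the $rq$ triplets that compare $b_k^+$ with $b_k^-$ from $a_i$ *special*. Let $\mu$ give each of them mass $\pi=1/(16\alpha^2S)$. Their total mass is at most $1/(64\nu)\le\frac12$. Spread the remaining mass uniformly over the triplets within $V_1$. Let $Z$ be the fraction of special triplets whose sample labels have a strict wrong majority. By Lemma 10, $\mathbb EZ\ge1/60$.

Fix a sample, a pair $(D,R)$ and an EOE$(D,R)$ minimizer $\hat x$. At least one of the following cases applies.

*Case 1: $D<q$.* Theorem 2(b) on $V_1$ and Lemma 8(i) give
$$\mathcal E(\hat x)\ge\frac12\cdot2\alpha\cdot\frac{c_0}q\ge c_0\sqrt{N/S}.$$

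*Case 2: the loss is the ramp loss and $R^2<q$.* For each $i\in V_1$, the $N_1-1$ values $F(i,j)$ with $j\in V_1\setminus\{i\}$ lie in $[0,4q]$. Partition this range into $8q$ intervals of length $\frac12$. By convexity, the fraction of pairs $\{j,k\}$ whose values share an interval is at least
$$\frac{(N_1-1)/(8q)-1}{N_1-2}\ge\frac1{16q}.$$
These triplets have $|h|\le\frac12$. Lemma 8(ii) gives $\mathcal E(\hat x)\ge1/(128q)\ge\sqrt{N/S}/128$.

*Case 3: $D\ge q$, and either $R^2\ge q$ or the loss is zero-one.* The empirical risk is the sum of a term depending only on the points of $V_1$ and a term depending only on those of $V_2$. The radius constraint applies to each point separately. Hence $\hat x$ minimizes the second term.

Consider a special triplet with $n_+$ correct labels and $n_-$ wrong labels, and put $w=y^*h$. Its contribution to $S\hat{\mathcal R}$ is
$$n_+\ell(-w)+n_-\ell(w)\ge\min\{n_+,n_-\}.$$
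Equality is attainable for all special triplets at once. To see this, send $b_k^\pm$ to $\pm e_k$ and each $a_i$ to a vector in $\{-1,1\}^q$. Every special triplet then has $h=\pm4$, with a sign that can be chosen freely. All these points have squared norm at most $q$. For the zero-one loss, they can also be scaled down to fit any radius.

So $\hat x$ attains equality for every special triplet. When $n_->n_+$, equality forces $w<0$. By Lemma 8(i),
$$\mathcal E(\hat x)\ge2\alpha\pi rqZ=\frac{rqZ}{8\alpha S}\ge\frac Z{128}\sqrt{\frac NS}.$$

Since $Z\le1$, all three cases give $\mathcal E(\hat x)\ge c_0Z\sqrt{N/S}$. The right side does not depend on $D$, $R$ or $\hat x$. Taking the infima and then the expectation proves the claim. ∎

*Proof of Theorem 6(c).* Take an embedding with error at most $6/D$ from Theorem 2(a). Each $h(\omega;\cdot)$ is a nonzero polynomial, so a small generic perturbation makes all its values nonzero and creates no new violation. Scale the result so that $|h|\ge1$ on all triplets, and call it $x^\circ$. Lemma 8(i) gives $\mathcal E(x^\circ)\le12\alpha/D$. Take $R$ large enough to contain $x^\circ$, and apply Lemma 9. ∎

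*Proof of Theorem 6(d).* Take a star and form $r=\lfloor(N-1)/2\rfloor$ disjoint pairs of leaves. Give each pair two different edge lengths, in an independent uniformly random order. Consider the $r$ triplets that compare a pair from the center. Give mass $\pi=1/(16\alpha^2S)$ to each of the first $r-1$, and the remaining mass to the last.

The true labels are independent and uniform, so the Bayes rule for each is the majority vote of its observed labels. By Lemma 10, this rule errs on each of the first $r-1$ triplets with probability at least $1/60$, and hence so does every algorithm. By Lemma 8(i), whose proof applies to any real-valued predictor, the excess risk averaged over the star and the sample is at least
$$\frac{2\alpha\pi(r-1)}{60}\ge\frac{N}{2880\,\alpha S},$$
where we used $r-1\ge N/6$. Some star attains at least this average. ∎
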